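# A Short Proof of Boundary Hiding for Latent-based Watermarking, with a Corrected Baseline

Claude

*Autonomous unpublished manuscript*

## Abstract

An undetectable latent watermark may still be cheap to remove if the shape of its detection boundary is public. Lee, Fang, Wang and Chang hide the boundary with a secret orthogonal transformation. Their main theorem states that no efficient adversary then outperforms whitenoise. We show that this statement is false as written, because an orthogonal transformation does not hide the radial direction. We correct it by letting the whitenoise baseline choose the norm of its output. For the Haar transformation that they propose, the corrected theorem holds for every budget and every efficient adversary, with no loss in the budget. Its proof takes two paragraphs. For the pseudorandom-code watermark, we also determine the budgets at which the original conclusion holds.

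## 1 Introduction

A diffusion model can be watermarked by replacing its Gaussian starting point with a keyed pseudorandom one [4, 5]. Lee, Fang, Wang and Chang [1] showed that such watermarks can be removed cheaply by flipping the signs of small coordinates. Their defense applies a secret orthogonal map $t$ after sampling and undoes it before detection. Their main theorem says that this leaves an efficient adversary no better off than one who adds whitenoise. The argument uses a two-part condition on $t$, two lemmas, an ideal scheme, and a reduction that runs two attackers against each other.

**We do not prove that theorem as printed, because it is false.** Suppose the adversary receives $y=ts$ and adds $r$. The argument in [1, Lemma 2] is that $t^{-1}r$ is distributed like whitenoise. But the detector receives $s+t^{-1}r$, so the joint distribution of $s$ and $t^{-1}r$ matters. Their inner product equals $\langle y,r\rangle$, which the adversary controls.

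Working with the joint distribution both repairs and shortens the proof. A Haar rotation erases everything about the triangle $0,\ y,\ y+r$ except its side lengths. An attacker who reproduces those lengths and otherwise acts at random is therefore as good as the original one.

#### Contributions

1. We give a counterexample to the printed theorem for every fixed budget and every transformation (Proposition 2).
2. We prove a corrected theorem by direct simulation (Theorem 3). The baseline may choose its output norm, and the transformation is Haar. The proof uses no lemma of [1].
3. We prove the original conclusion, with plain whitenoise, in two settings. The first is sign detectors outside an explicit interval of budgets (Lemma 1 and Corollary 5). The second is verdicts that depend only on the perturbation, under every transformation allowed in [1] (Proposition 6).

## 2 Background and Notations

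The security parameter is $n$, and the latent space is $\mathbb R^d$ with $n\le d\le \mathrm{poly}(n)$. "Gaussian" means $\mathcal N_d(0,I)$. We write $p\approx q$ if $|p-q|$ is negligible, and $p\lesssim q$ if $p\le q+\mathrm{negl}(n)$. An event holds *whp* if its probability is $\approx1$.

As in [1], probabilistic polynomial-time (ppt) algorithms compute with real numbers, and can sample Gaussians and normalize vectors. A budget $\epsilon$ may be any efficiently computable function of $n$.

The transformation $T$ is an efficiently samplable random orthogonal matrix, independent of the key. It is *Haar* if it is uniform on the orthogonal group, and it can then be sampled by orthonormalizing a Gaussian matrix. For Haar $T$ and any fixed orthogonal $Q$, the matrix $T^{-1}Q$ is again Haar.

## 3 Formulation

### 3.1 Watermarking

A scheme consists of a sampler $smp(k)\in\mathbb R^d$ and a detector $det(k,x)\in\{0,1\}$. It is *indistinguishable* if no ppt algorithm with an oracle for $smp(k)$ can tell one further sample from a Gaussian with non-negligible advantage. We use this property in the following form.

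> **(IND)** If a ppt experiment uses $k$ only to draw samples of $smp(k)$, then replacing all of them by independent Gaussians changes its acceptance probability negligibly.

This follows by the usual hybrid argument. If there are at most $q$ samples, choose $i\le q$ uniformly. Take the first $i-1$ samples from the oracle, use the challenge as the $i$th, and make the rest Gaussian. The distinguishing gap telescopes to $1/q$ times the gap in (IND).

A scheme is *well-behaved* [1, §5.2] if there are a threshold $\gamma$ and an efficient function $map$ into a space with an efficiently computable norm, such as Hamming space, with two properties:

- The verdict $det(k,x)$ depends on $x$ only through $map(x)$.
- Whp over $k$ and $s\leftarrow smp(k)$, every point within $\gamma$ of $map(s)$ is the image of an accepted point.

### 3.2 Threat Setting

In the removal game we draw $k$, $t\leftarrow T$ and $s\leftarrow smp(k)$. The adversary $\mathcal A$ receives $y=ts$ and an oracle for $t\cdot smp(k)$. It returns $\tilde y$, and the detector is run on $\tilde s=t^{-1}\tilde y$.

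An *$\epsilon$-adversary* is ppt and always satisfies $\|\tilde y-y\|\le\epsilon$. This loses no generality, since an output over the budget loses the game and can be replaced by $y$. Put
$$\mathrm{Win}(\mathcal A)=\mathbb P[det(k,\tilde s)=0].$$
The whitenoise adversary $\mathcal W_\tau$ outputs $y+\tau u$, where $u$ is a uniform unit vector.

Condition 1 of [1] has two parts:

- (a) The distribution of $Tr$ depends only on $\|r\|$.
- (b) The images under $T$ of independent Gaussians are jointly independent of $T$.

The main theorem of [1] is the following statement.

> **Claim** ([1, §5.3]). Suppose the scheme is indistinguishable and well-behaved, and $T$ meets Condition 1. Then for every $\epsilon>0$, every $\epsilon$-adversary satisfies $\mathrm{Win}(\mathcal A)\lesssim\mathrm{Win}(\mathcal W_\epsilon)$.

The definition of advantage in [1] also mentions noise levels $\tau\le\epsilon$. We refute even the weaker reading, with $\sup_{\tau\le\epsilon}\mathrm{Win}(\mathcal W_\tau)$ on the right.

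## 4 A Rescaling Attack

Fix a constant $0<\rho<1/2$. A *sign scheme* is an indistinguishable scheme that is well-behaved for $map=\mathrm{sign}$, Hamming distance and $\gamma=\rho d$. This is how [1] models the pseudorandom-code (PRC) watermark. The trivial scheme with a Gaussian sampler and $det\equiv1$ is also a sign scheme, so the refutation needs no cryptographic assumption.

**Lemma 1.** *In a sign scheme, if $\epsilon^2\le\rho^3d/8$, then whp every point within distance $\epsilon$ of $s$ is accepted.*

*Proof.* A Gaussian coordinate lies in $[-\rho/2,\rho/2]$ with probability at most $\rho/\sqrt{2\pi}<0.4\rho$. By Hoeffding's inequality and (IND), whp at most $\rho d/2$ coordinates of $s$ lie there. A perturbation of norm at most $\epsilon$ flips at most $4\epsilon^2/\rho^2\le\rho d/2$ of the other signs. ∎

Thus, for fixed $\epsilon$, sign schemes satisfy the Claim with no help from $T$. A small change to the detector keeps all the hypotheses and breaks the conclusion.

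**Proposition 2.** *Fix a constant $\epsilon>0$ and a sign scheme. Let*
$$Z=\{x:\|x\|\in\{0,\epsilon,2\epsilon,\dots,d\epsilon\}\},\qquad det'(k,x)=det(k,x)\cdot\mathbf 1[x\notin Z].$$
*Then $\langle smp,det'\rangle$ is indistinguishable and well-behaved, and it accepts a Gaussian with the same probability as the original scheme. For every $T$, some $\epsilon$-adversary wins whp, while $\sup_{\tau\le\epsilon}\mathrm{Win}(\mathcal W_\tau)\approx0$.*

*Proof.* The sampler is unchanged, and $Z$ has Gaussian measure zero. By (IND), whp $s\notin Z$ and $\|s\|\le d\epsilon$.

To see that the scheme is well-behaved, take $map(x)=(\mathrm{sign}(x),\mathbf 1[x\in Z])$ and $\gamma=\rho d$. Use the Hamming norm, with weight $d$ on the last bit. This map determines the verdict of $det'$. For $s\notin Z$, the ball around $map(s)$ consists of the pairs $(c,0)$ with $c$ within $\rho d$ of $\mathrm{sign}(s)$. Whp all these pairs have accepted preimages, since every orthant contains points outside $Z$.

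The adversary shrinks $y$ until it first meets $Z$, which whp costs at most $\epsilon$. Since $t$ preserves norms, $\tilde s\in Z$, and the detector rejects.

By Lemma 1, whp $det'(k,x)=\mathbf 1[x\notin Z]$ for all $x$ within $\epsilon$ of $s$. Whitenoise of any level moves a point $s\notin Z$ into $Z$ with probability zero, because $\|s+\tau u\|$ has no atoms when $\tau>0$ and $s\ne0$. ∎

The last paragraph also shows that, within the budget, the verdict can whp be computed without the key. So the example also has the stronger property that is used in the proof in [1].

## 5 Defense: What the Rotation Hides

### 5.1 Keyless Tests

A *test* is an efficient predicate $D(s,\tilde s)$ that does not use the key. The probability of escaping it in the removal game is
$$\mathrm{Esc}(\mathcal A)=\mathbb P[D(s,\tilde s)=0].$$
The test is *sound* if $\mathrm{Win}(\mathcal A)\lesssim\mathrm{Esc}(\mathcal A)$ for every $\epsilon$-adversary. It is *exact* if, in addition, $\mathrm{Win}(\mathcal B)\approx\mathrm{Esc}(\mathcal B)$ for every $\epsilon$-adversary $\mathcal B$ that makes no oracle queries.

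These notions cover the two ways in which [1] uses the term "well-behaved". Its formal definition gives the sound test $\|map(s)-map(\tilde s)\|\le\gamma$. Its proof assumes that the verdict itself can be computed from $(s,\tilde s)$, which gives an exact test.

### 5.2 Conditioned Whitenoise

A *conditioned whitenoise adversary* makes no oracle queries. From the single number $\|y\|$, a ppt rule chooses a noise level $\tau\le\epsilon$ and a feasible output norm $\ell$. The adversary outputs a uniform point of
$$\{\tilde y:\ \|\tilde y-y\|=\tau,\ \|\tilde y\|=\ell\}.$$
This is $\mathcal W_\tau$ conditioned on the norm of its output. Explicitly, the output is $a\,y/\|y\|+\sqrt{\ell^2-a^2}\,u$, where $a=(\|y\|^2+\ell^2-\tau^2)/(2\|y\|)$ and $u$ is a uniform unit vector orthogonal to $y$. On $y=0$ the output is $0$.

### 5.3 Security Against Removal

**Theorem 3.** *Let the scheme be indistinguishable, let $T$ be Haar, and let $\epsilon=\epsilon(n)>0$. For every $\epsilon$-adversary $\mathcal A$ there is a conditioned whitenoise $\epsilon$-adversary $\mathcal B$ such that, for every test,*
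$$\mathrm{Esc}(\mathcal A)\approx\mathrm{Esc}(\mathcal B).$$
*Hence $\mathrm{Win}(\mathcal A)\lesssim\mathrm{Esc}(\mathcal B)$ for every sound test, and $\mathrm{Win}(\mathcal A)\lesssim\mathrm{Win}(\mathcal B)$ if the scheme has an exact test.*

*Proof.* The experiment defining $\mathrm{Esc}$ uses the key only to draw samples, so by (IND) we may make those samples Gaussian. For each fixed $t$, their images under $t$ are again independent Gaussians. The adversary's view, and with it the pair $(y,\tilde y)$, is then independent of $t$. Thus every $\epsilon$-adversary satisfies
$$\mathrm{Esc}(\mathcal A)\approx\mathbb E\,p(y,\tilde y),\qquad p(y,\tilde y):=\mathbb P_T\big[D(T^{-1}y,T^{-1}\tilde y)=0\big],\tag{1}$$
where the expectation is over a run with Gaussian input and Gaussian oracle answers.

Two pairs $(y,\tilde y)$ with the same three lengths $\|y\|,\|\tilde y\|,\|\tilde y-y\|$ differ by an orthogonal map $Q$. Since $T^{-1}Q$ is distributed as $T^{-1}$, the value $p(y,\tilde y)$ depends only on these lengths. Let $\mathcal B$ draw a uniform $z$ of norm $\|y\|$ and run $\mathcal A$ on $z$, answering its queries with Gaussians. If $\mathcal A$ returns $\tilde z$, then $\mathcal B$ chooses $\tau=\|\tilde z-z\|$ and $\ell=\|\tilde z\|$. When $y$ is Gaussian, so is $z$. The three lengths therefore have the same joint distribution for $\mathcal B$ as for $\mathcal A$, and (1) gives $\mathrm{Esc}(\mathcal A)\approx\mathrm{Esc}(\mathcal B)$. ∎

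If $\mathcal A$ preserves norms, as the stealthy attack of [1] does, then so does $\mathcal B$.

## 6 Performance Analysis

We now measure how much the choice of output norm is worth against the PRC watermark. Throughout this section $T$ is Haar, and the test is $D_\rho$, which accepts when $s$ and $\tilde s$ differ in at most $\rho d$ signs.

This test is sound for every sign scheme, and [1] treats it as exact for the PRC watermark. Exactness does hold if the code is an *ideal PRC*. The encoding and decoding oracles of such a code are indistinguishable from oracles that issue uniform strings and decode precisely the strings within $\rho d$ of an issued one. With those ideal oracles, the detector accepts whenever $D_\rho$ does, and the two agree if only the target has been issued. Ideal PRCs exist for every $\rho<1/4$ under $2^{O(\sqrt n)}$-hardness of LPN [6, Corollary 5].

### 6.1 Number of Bits Flipped

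Let $v,w$ be the first two columns of a Haar matrix. For $\theta\in[0,\pi]$, let $h(\theta)$ be the probability that $v$ and $v\cos\theta+w\sin\theta$ differ in more than $\rho d$ signs. Signs are unchanged by positive scaling, so for nonzero $y$ and $\tilde y$,
$$p(y,\tilde y)=h(\angle(y,\tilde y)).\tag{2}$$

**Lemma 4.** *The function $h$ is nondecreasing. For constant $\theta$, we have $h(\theta)\approx0$ if $\theta<\pi\rho$, and $h(\theta)\approx1$ if $\theta>\pi\rho$.*

*Proof.* Almost surely, each function $\theta\mapsto v_i\cos\theta+w_i\sin\theta$ changes sign exactly once on $(0,\pi)$. This gives monotonicity.

Choose a constant $\varphi$ strictly between $\theta$ and $\pi\rho$. For independent Gaussians $g,g'$, put $g_\varphi=g\cos\varphi+g'\sin\varphi$ and $\Phi=\angle(g,g_\varphi)$. Each $(g_i,g_i')$ has a uniform direction in the plane, so the signs of $g$ and $g_\varphi$ differ independently in each coordinate with probability $\varphi/\pi$. Applying $T^{-1}$ to both vectors does not change their joint distribution. By (2),
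$$\mathbb E\,h(\Phi)=\mathbb P[\mathrm{Bin}(d,\varphi/\pi)>\rho d].$$
By Hoeffding's inequality, this is $\approx0$ if $\varphi<\pi\rho$ and $\approx1$ if $\varphi>\pi\rho$.

By the Chernoff bound, $\|g\|^2/d$, $\|g'\|^2/d$ and $\langle g,g'\rangle/d$ are whp within any fixed distance of $1$, $1$ and $0$. So $\Phi$ lies whp on the same side of $\theta$ as $\varphi$. Monotonicity now gives $h(\theta)\lesssim\mathbb E\,h(\Phi)$ in the first case and $\mathbb E\,h(\Phi)\lesssim h(\theta)$ in the second. ∎

### 6.2 Distortion Required for Removal

**Corollary 5.** *Let the scheme be indistinguishable, let $D_\rho$ be sound, and let $\epsilon=\alpha\sqrt d$ for a constant $\alpha>0$.*

1. *If $\alpha<\sin\pi\rho$, every $\epsilon$-adversary wins with negligible probability.*
2. *If $\alpha<\tan\pi\rho$, then $\sup_{\tau\le\epsilon}\mathrm{Win}(\mathcal W_\tau)\approx0$.*
3. *Suppose $D_\rho$ is exact. If $\alpha>\sin\pi\rho$, some conditioned whitenoise $\epsilon$-adversary wins whp. If $\alpha>\tan\pi\rho$, then $\mathcal W_\epsilon$ wins whp.*

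*Proof.* By (1), (2) and Lemma 4, it suffices to compare $\angle(y,\tilde y)$ with $\pi\rho$ for Gaussian $y$. Whp $\|y\|/\sqrt d$ is within any fixed distance of $1$.

For $\epsilon<\|y\|$, the largest angle within the budget is $\arcsin(\epsilon/\|y\|)$. It is reached where a ray from the origin is tangent to the $\epsilon$-ball around $y$, that is, at $\tau=\epsilon$ and $\ell=\sqrt{\|y\|^2-\epsilon^2}$. This proves part 1. It also proves the first assertion of part 3, where we may assume $\alpha<1$ by using less of the budget.

For $\mathcal W_\epsilon$, let $u_1$ be the component of $u$ along $y$. Whp $|u_1|$ is below any fixed positive constant. Hence
$$\tan\angle(y,\tilde y)=\frac{\epsilon\sqrt{1-u_1^2}}{\|y\|+\epsilon u_1}$$
is whp within any fixed distance of $\alpha$. Also $\mathrm{Esc}(\mathcal W_\tau)\le\mathrm{Esc}(\mathcal W_\epsilon)$ for $\tau\le\epsilon$, since a sign that flips along a ray stays flipped. The remaining assertions follow. ∎

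For exact $D_\rho$, the conclusion of the Claim therefore holds when $\alpha<\sin\pi\rho$ or $\alpha>\tan\pi\rho$. Strictly between these values it fails, with advantage $\approx1$, against the unmodified detector.

The practical loss is small. Plain whitenoise needs only $1/\cos\pi\rho$ times the optimal distortion. For $\rho=0.1$ and $d=16{,}384$, the two asymptotic thresholds evaluate to about $39.6$ and $41.6$.

## 7 Discussion

### 7.1 Other Transformations

The derivation of (1) did not use the distribution of $T$. In particular, it shows that Condition 1(b) always holds. Condition 1(a) suffices when the joint distribution of $s$ and the perturbation is irrelevant.

**Proposition 6.** *Let the scheme be indistinguishable, with an exact test that depends only on $\tilde s-s$. If $T$ meets Condition 1(a), every $\epsilon$-adversary satisfies $\mathrm{Win}(\mathcal A)\lesssim\sup_{\tau\le\epsilon}\mathrm{Win}(\mathcal W_\tau)$.*

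*Proof.* Let $u$ be a uniform unit vector independent of $T$. By Condition 1(a), for every unit vector $x$, the vector $Tx$ is distributed as $Tu$, which is uniform. So for continuous $f,g$ on the sphere,
$$\mathbb E[g(u)f(T^{-1}u)]=\mathbb E[g(Tu)f(u)]=\mathbb E g(u)\cdot\mathbb E f(u).$$
Since $g$ is arbitrary, the continuous function $x\mapsto\mathbb E f(T^{-1}x)$ is the constant $\mathbb E f(u)$. Thus $T^{-1}x$ is uniform too.

It follows that $p(y,\tilde y)=\mathrm{Esc}(\mathcal W_\tau)$ for $\tau=\|\tilde y-y\|$. Let $\mathcal B$ draw this $\tau$ by running $\mathcal A$ on fresh Gaussians, and then act as $\mathcal W_\tau$. By (1),
$$\mathrm{Win}(\mathcal A)\lesssim\mathrm{Esc}(\mathcal A)\approx\mathrm{Esc}(\mathcal B)\approx\mathrm{Win}(\mathcal B)\le\sup_{\tau\le\epsilon}\mathrm{Win}(\mathcal W_\tau).\qquad∎$$

### 7.2 Why Theorem 3 Assumes a Haar Transformation

Theorem 3 does not extend to every $T$ that meets Condition 1. For even $d\ge4$, identify $\mathbb R^d$ with $\mathbb C^{d/2}$ and let $T$ be a uniform unitary matrix. Condition 1 holds because the unitary group is transitive on spheres.

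This $T$ commutes with multiplication by $i$. The adversary $y\mapsto y+\epsilon\,iy/\|y\|$ therefore produces $\tilde s=s+\epsilon\,is/\|s\|$. Consider the test that rejects only this point. The adversary escapes it whp, while conditioned whitenoise escapes it with negligible probability.

## 8 Related Works

### 8.1 Boundary Hiding

The defense and its threat model are due to [1]. So are the two ideas in the first paragraph of our main proof: passing to Gaussian samples by means of a keyless detector, and the independence of $T$ from those samples. We add the reduction to three lengths and the simulation by $\mathcal B$.

The closest later work is by Lee and Chang. In [2, §5.1] they observe that an $\ell_2$-bounded adversary reaches the angle $\arcsin(\epsilon/\|y\|)$, whereas whitenoise reaches about $\arctan(\epsilon/\|y\|)$. For this reason they measure distortion by angle, and they cite [1] for robustness without detector access. The geometric observation behind Corollary 5 is thus theirs, and we do not claim the two thresholds as new.

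In [3], the same authors use the whitenoise threshold $\tan\pi\rho$. They also show that a different scheme is secure under batched detector access, relative to whitenoise with $\sqrt2$ times the budget. We do not consider detector access.

### 8.2 Coding and Classical Watermarking

PRCs were introduced by Christ and Gunn [4] and applied to image generation by Gunn, Zhao and Song [5]. Using a secret symmetry to turn adversarial errors into random ones is the idea of Lipton's code scrambling [7]. Attacks that combine rescaling with noise are classical in Gaussian watermarking [8, 9, 10]. The probability $\varphi/\pi$ in Lemma 4 is Sheppard's formula, familiar from hyperplane rounding [11].

## 9 Conclusion

A secret Haar rotation does not reduce every efficient attack to plain whitenoise. For an indistinguishable scheme with an exact keyless test, it leaves the adversary two choices: the size of the perturbation and the norm of the result. Once the baseline has the same two choices, security follows from one hybrid argument and the congruence of triangles.
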